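# State-Promoted Investment with Many Projects: The Credibility Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government runs a separate experiment on each of $n$ projects to persuade an investor, who can fund one project and inspect any of them at a cost. As in Rhee, Shim and Zhang (2021), returns are independent and binary, the projects have a common cost, none is worth funding at its prior, and the policy must deter inspection. They study two projects with a common prior and impose deterrence one project at a time. We allow any number of projects, unequal priors and arbitrary independent experiments, and we impose deterrence jointly.

If inspection is expensive, some optimal policy either reveals each project fully or recommends it at the break-even posterior. If inspection is cheap but no project is worth inspecting at its prior, the recommendations occupy the first rungs of an explicit "ladder" of posteriors, its limit, and certainty. For the remaining priors we identify the only source of exceptions and show that exceptions occur. With a common prior outside an explicit interval, the optimum is the best of at most $n^3$ explicit policies. With unequal priors the problem is NP-hard, but has a polynomial-time approximation scheme for fixed funding and inspection costs.

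## 1 Introduction

A government that wants private capital to enter socially valuable industries can influence investors by evaluating projects and publishing the results. Rhee, Shim and Zhang (2021), henceforth RSZ, model this as Bayesian persuasion with two projects that differ only in their spillovers. Their main result, Proposition 2, selects one of three policies according to the common prior. Both signals are minimally informative at low priors. The less preferred project is fully revealed at intermediate priors, and the preferred project at high priors.

Two features of the problem lie outside that result. First, governments evaluate many projects, with different chances of success. Second, the incentives to verify different projects interact. An investor with two recommendations can check one and fall back on the other, so a recommendation that she would accept on its own may be inspected when another accompanies it.

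This paper asks what the optimal policy is once both features are present. We keep RSZ's payoffs, their independent binary returns, their separate evaluation of each project, and their requirement that the investor acquire no information in equilibrium. Let $c$ be the cost of funding and $e$ the cost of inspection. Call the posterior induced by a recommendation its *level*. There are four findings.

First, if $e\ge c(1-c)$, the two levels $c$ and $1$ suffice for any number of projects and any priors below $c$. The same two-level structure holds for every $e$ if deterrence is imposed one project at a time, as in RSZ.

Second, if $e<c(1-c)$, joint deterrence produces the ladder
$$t_1=1-\frac ec,\qquad t_{k+1}=1-\frac e{t_k},\qquad t_\infty=\frac{1+\sqrt{1-4e}}2 .$$
Some optimal policy puts one project on each of the first few rungs, and every other project it ever recommends at $t_\infty$ or $1$, unless it *hedges* a project by sometimes withholding good news. Hedging does not occur if no project is worth inspecting at its prior, if the priors are equal and sufficiently high, or if the spillovers are equal. In general, levels off this list arise only in groups of projects linked to a hedged one by binding constraints.

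Third, with a common prior outside an explicit interval, the optimum is found by sorting spillovers and comparing at most $n^3$ policies. With unequal priors, exact optimization is NP-hard. For fixed $c$ and $e$, any fixed accuracy can be attained in polynomial time, whether or not hedging occurs.

Fourth, the two-project predictions change. With three projects, the preferred one can be fully revealed at an intermediate prior and not at a higher one. With many projects, the fully revealed ones and the others can alternate arbitrarily often in the ranking of spillovers. We also correct one of RSZ's two cutoffs.

## 2 Related Literature

The paper draws on three lines of work. The first is Bayesian persuasion (Kamenica and Gentzkow, 2011) applied to project selection. RSZ is the closest paper. The model is theirs, as is the observation that revealing one project can help to promote another. Boleslavsky and Cotton (2018) study project selection with competing senders.

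The second concerns a single sender who must signal independently about each alternative. Dughmi and Xu (2016) obtain a constant-factor guarantee for independent signals with identically distributed alternatives. Mirzavand Boroujeni, Iyer and Cooper (2025) find the optimal independent signals for a sender who does not care which alternative is chosen. For a sender who does care, they prove under an additional condition that independent signals secure a fraction $1-(1-1/n)^n$ of the centralized optimum. Their state spaces are more general than ours, but their sender's payoff does not depend on the state and their receiver cannot inspect. Jia, Wang and Xu (2026) bound the loss from independence when the receiver cares about a sum of coordinates. Our results describe the exact optimum for a sender who ranks the alternatives.

The third concerns receivers who can learn for themselves. The idea that a sender must supply enough information to discourage such learning appears in Bizzotto, Rüdiger and Vigier (2020) and Matysková and Montes (2023). Gao and Ma (2026) study costly verification of a single recommendation. Our investor faces the search problem with optional inspection of Doval (2018), and the ladder comes from deterring that search with independent signals.

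Section 3 presents the model. Section 4 solves a benchmark with project-by-project constraints, and Section 5 treats the full problem. Section 6 concludes. Proofs are in the Appendix.

## 3 The Model

There is a policy maker (PM), an investor, and $n\ge2$ projects. The returns $\theta_i\in\{0,1\}$ are independent, with $\Pr(\theta_i=1)=p_i$. The investor can fund at most one project, at cost $c\in(0,1)$. Project $i$ has spillover $\mu_i$. Throughout,
$$0<p_i<c<\mu_i ,\tag{1}$$
and we write $m_i=\mu_i-c>0$. If project $i$ is funded, the investor receives $\theta_i-c$ and PM receives $\theta_i+m_i$. Both receive zero if nothing is funded.

PM commits to a *policy*, which consists of one experiment for each project. The experiments are run independently. We identify experiment $i$ with the distribution $F_i$ of the posterior probability that $\theta_i=1$. Any distribution on $[0,1]$ with mean $p_i$ is allowed.

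After seeing the results, the investor may inspect projects in any order and stop at any time. Each inspection costs $e>0$ and reveals that project's return. She then funds any one project, or none.

**Definition 1 (Equilibrium).** A policy is *admissible* if, with probability one, it is optimal for the investor to inspect nothing. She then funds a project with the highest posterior, provided it is at least $c$, and breaks ties in favor of the larger spillover. An *equilibrium policy* maximizes PM's expected payoff among admissible policies.

This is RSZ's Definition 2, stated for $n$ projects and general experiments. Put
$$r=\frac{e}{1-c},\qquad \bar r=\frac{e(1-e)}{c(1-c)} .$$
A lone project with posterior below $c$ is worth inspecting exactly when that posterior exceeds $r$.

A project is *silent* if its experiment is uninformative. Suppose instead that its experiment has two posteriors $\ell<p_i<x$, with $x\ge c$. We call the high realization a *recommendation* and $x$ its *level*. Such a project is

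- *plain* if $\ell=0$, so that it is always recommended when profitable;
- *hedged* if $\ell=r$, which requires $p_i>r$;
- *transparent* if it is plain and $x=1$.

RSZ's signals are the plain ones. Their accuracy parameter is $\sigma_i=1-\frac{p_i}{1-p_i}\frac{1-x}{x}$.

A *schedule* is a policy in which every project is silent, plain or hedged, together with an arrangement of the non-silent projects in positions $1,\dots,K$ such that $x_1\le\dots\le x_K$. Within a schedule we index projects by position. Position $k$ is recommended with probability $a_k=(p_k-\ell_k)/(x_k-\ell_k)\in(0,1)$. If the investor funds the highest recommended position, PM obtains $V_K$, where
$$V_0=0,\qquad V_k=a_k(x_k+m_k)+(1-a_k)V_{k-1}.\tag{2}$$
An admissible schedule is *optimal* if $V_K$ equals PM's equilibrium payoff.

## 4 Benchmark Analysis: Economy with a Fixed Floor

We first replace admissibility by a fixed *floor* $t\in[c,1)$. In this benchmark every policy is allowed, there are no inspections, and the investor funds the project with the highest posterior if that posterior is at least $t$.

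RSZ's calculations solve a problem of this kind. Their constraint $\sigma_i\ge\hat\sigma^*$ says that each level is at least $\max\{1/(2-c),\,1-e/c\}$. The break-even condition actually gives $c$ in place of $1/(2-c)$, but an arbitrary floor covers both versions.

**Proposition 1 (Optimal policy with a fixed floor).** *For every $n$ and all priors and spillovers satisfying (1), the benchmark has an optimal policy in which every project is plain, with level $t$ or $1$. At least one project has level $t$.*

An intermediate level might seem useful, since it gives a project priority over some rivals while retaining some false positives. The proof shows that a group of projects at such a level can always be moved, in whole or in part, without loss.

**Corollary 1 (Two projects with a fixed floor).** *Consider projects $A$ and $B$ with common prior $p$ and $m_A>m_B$. Put $\tilde p=m_A/(1+m_B/t)$. If $\tilde p\ge1-t$, let $\underline p=\overline p=\tilde p$. Otherwise let*
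$$\underline p=\frac{(1-t)m_B}{1-t+m_B/t-m_A},\qquad \overline p=1-t .$$
*The levels $(x_A,x_B)=(t,t)$ are optimal for $p\le\underline p$, the levels $(t,1)$ for $\underline p<p<\overline p$, and the levels $(1,t)$ for $p\ge\overline p$.*

This recovers RSZ's three policies. Their lower cutoff, $m_B/(1+m_A/t)$, is different. It compares $(t,1)$ with a version of $(t,t)$ in which ties go to $B$, whereas the model resolves ties in favor of $A$.

## 5 Optimal Information Design with Many Projects

We now return to Definition 1.

### 5.1 Equilibrium Characterization

Suppose that a project has posterior $q$ and that the best alternative has gross value $z$, where not investing counts as $c$. Before its cost, one inspection of the project gains
$$G(q,z)=q+(1-q)z-\max\{q,z\}=\min\{q,z\}\,(1-\max\{q,z\}).$$

**Lemma 1 (Admissibility).** *A policy is admissible if and only if*

*(a) $G(q,c)\le e$ for every $q$ in the support of any $F_i$; and*

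*(b) $G(q,q')\le e$ whenever $q,q'\ge c$ lie in the supports of two different projects.*

Let $e<c(1-c)$, so that $r<c<t_1$. Condition (a) says that all posteriors lie in $[0,r]\cup[t_1,1]$. Define
$$\phi(x)=\max\{x,\;1-e/x\}.$$
On $[c,t_\infty)$ we have $x(1-x)>e$, so $\phi(x)=1-e/x\in(x,t_\infty)$. On $[t_\infty,1]$ we have $\phi(x)=x$. Hence the rungs $t_k$ increase strictly to $t_\infty$. A schedule is admissible exactly when its silent projects have priors at most $r$ and
$$x_1\ge t_1,\qquad x_{k+1}\ge\phi(x_k)\quad(1\le k<K),\qquad x_K\le1.\tag{3}$$

In particular, no two projects can share a level below $t_\infty$. RSZ's low-prior policy is therefore not admissible when their floor is $t_1$. After two recommendations at $t_1$, an inspection gains $et_1/c>e$.

A *chain* of a schedule is a maximal run of consecutive positions linked by $x_{k+1}=\phi(x_k)$. It may consist of one position. The next proposition is our main result.

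**Proposition 2 (Optimal information policy with many projects).** *For every $n$, every $e>0$, and all priors and spillovers satisfying (1), an equilibrium policy exists and can be chosen as follows.*

*(i) If $e\ge c(1-c)$, every project is plain, with level $c$ or $1$. At least one has level $c$.*

*(ii) If $e<c(1-c)$, the policy is a schedule whose lowest chain has levels $t_1,\dots,t_k$ for some $k\ge1$. Every other chain lies entirely at $t_\infty$, lies entirely at $1$, or contains a hedged project.*

*(iii) In case (ii), suppose that $p_i\le r$ for all $i$, or that all priors equal some $p\ge\bar r$, or that all spillovers are equal. Then no project is hedged, and the levels are*
$$(t_1,\dots,t_k,\ t_\infty,\dots,t_\infty,\ 1,\dots,1),\tag{4}$$
*where either of the last two groups may be empty.*

Each recommendation improves the investor's fallback and thus raises the credibility required of those above it. At $t_\infty$ this escalation stops. PM may prefer that a low-spillover project not compete at all. If its prior exceeds $r$, however, silence would invite inspection, and hedging is the closest admissible substitute.

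With a common prior $p$ and no hedging, position $k$ is funded with probability $w_k$, where
$$w_k=\frac p{x_k}\prod_{j>k}\Big(1-\frac p{x_j}\Big),\qquad \frac{w_{k+1}}{w_k}=\frac{x_k}{x_{k+1}-p}.\tag{5}$$
These probabilities do not depend on which project occupies which position. The *sorted assignment* for a list of levels gives the largest spillover to the largest $w_k$, the second largest to the second largest, and so on. Any remaining projects are silent.

**Proposition 3 (Common prior).** *Suppose that all priors equal $p$, with $p\le r$ or $p\ge\bar r$. An equilibrium policy is obtained by taking the best sorted assignment over the following lists.*

*(i) If $e\ge c(1-c)$: the $n$ lists $(c,\dots,c,1,\dots,1)$ of length $n$ that begin with $c$.*

*(ii) If $e<c(1-c)$: the lists (4), of length at most $n$ when $p\le r$ and exactly $n$ otherwise. There are at most $n^3$ of them.*

For two projects, no interval of priors has to be excluded.

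**Corollary 2 (Two projects with cheap inspection).** *Let $e<c(1-c)$, and consider projects $A$ and $B$ with common prior $p$ and $m_A>m_B$. The best of the following five policies is an equilibrium policy:*

- *both projects are plain, with $(x_A,x_B)$ equal to $(t_1,t_2)$, $(t_2,t_1)$, $(t_1,1)$ or $(1,t_1)$;*
- *$A$ is plain at $t_1$, while $B$ is silent if $p\le r$ and hedged at level $1$ if $p>r$.*

With three projects, both the level $t_\infty$ and the exception in Proposition 2(ii) are needed.

**Proposition 4 (Sharpness).** *Each of the following occurs in some three-project economy with $e<c(1-c)$.*

*(i) The projects have a common prior $p\ge\bar r$, and every optimal schedule of the form (4) uses $t_\infty$.*

*(ii) The priors are unequal, and every optimal schedule has a level strictly between $t_2$ and $t_3$.*

Unless P = NP, no efficient exact rule like Proposition 3 exists for unequal priors. Approximation remains possible for all priors.

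**Proposition 5 (Computation).** *Let all parameters be rational.*

*(i) Computing PM's equilibrium payoff is NP-hard, even for $c=1/2$ and $e=1/4$.*

*(ii) Fix $c$, $e$ and $\varepsilon\in(0,1)$. An admissible policy earning at least $1-\varepsilon$ times the equilibrium payoff can be computed in time polynomial in the length of the input $(p_i,\mu_i)_{i\le n}$. If $e\ge c(1-c)$, the time is also polynomial in $1/\varepsilon$.*

### 5.2 Comparative Statics

In this subsection the projects have a common prior $p$, and the statements refer to equilibrium policies of the form given in Proposition 2.

**Proposition 6 (Comparative statics with spillovers).**

*(i) If $e\ge c(1-c)$, raising all spillovers by the same amount weakly reduces the number of transparent projects.*

*(ii) For every $H\ge2$ there is an economy with $e\ge c(1-c)$ and distinct spillovers in which exactly $H$ projects are not transparent, and a transparent project lies between any two of them in the ranking of spillovers.*

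Thus no bounded number of cutoffs in $\mu_i$ describes which projects are revealed.

**Proposition 7 (Comparative statics with $p$).**

*(i) Let $e<c(1-c)$ and let the spillovers be distinct. For all sufficiently small $p$, the project with the $k$-th largest spillover is plain at level $t_k$, for every $k\le n$.*

*(ii) If $e<c(1-c)$ and $p\ge\bar r$, a project with a larger spillover has a weakly higher level.*

*(iii) There is a three-project economy with $e\ge c(1-c)$ in which the project with the largest spillover is transparent at one prior, while no project is transparent at some lower prior or at some higher prior.*

In parts (i) and (ii) the ordering of projects is reversed. When recommendations are rare, they seldom compete, so PM gives the best project the most lenient test. When they are frequent, priority matters more, and the best project receives the strictest test. Part (iii) shows that RSZ's single cutoff for revealing the preferred project does not extend to three projects.

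## 6 Conclusion

RSZ's division into fully revealed and minimally credible projects extends to any number of projects when inspection is expensive or is constrained project by project. When cheap inspection must be deterred jointly, a ladder replaces the common floor.

In economies where hedging may occur, we have given a structural description and an approximation scheme, but not a closed form beyond Corollary 2. We have also maintained two of RSZ's restrictions: experiments are independent, and the investor does not inspect in equilibrium. We do not claim that either is without loss for PM.

## Appendix

## A Proofs

**Proof of Lemma 1.** The investor has finitely many pure plans, and each has a payoff continuous in the posterior profile. The set of profiles at which no inspection is optimal is therefore closed. A policy is admissible if and only if this set contains the product of the supports.

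For necessity, note that each support contains a point below $c$, by (1). Place all projects other than the one in (a), or the two in (b), at such points. If the condition fails, inspecting once and then stopping is strictly profitable.

For sufficiency, call a profile *safe* if its coordinates satisfy (a) and (b). Replacing a coordinate by $0$ or $1$ preserves safety. We show that stopping is optimal at every safe profile, by induction on the number of uninspected projects. This is trivial when there are none.

If the investor inspects project $i$, the induction hypothesis says that she then does best to stop. Her net gain is $G(q_i,z)-e$, where $z=\max\{c,\max_{j\ne i}q_j\}$. If $q_i<c$, then $G(q_i,z)=q_i(1-z)\le G(q_i,c)\le e$. If $q_i\ge c$, then $G(q_i,z)\le e$ by (a) when $z=c$, and by (b) otherwise. ∎

The next two lemmas treat the benchmark and the case $e<c(1-c)$ together. For the benchmark, read $t_1=t$ and $\phi(x)=x$, and call a schedule *feasible* if it satisfies (3) and has no hedged project. For $e<c(1-c)$, feasible means admissible.

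We repeatedly use one consequence of (2): when the positions above $k$ are held fixed, $V_K$ is a strictly increasing affine function of $V_k$.

**Lemma A.1.** *PM's optimal payoff is attained and equals the maximum of $V_K$ over feasible schedules. In every maximizing schedule, $K\ge1$, position 1 is plain at level $t_1$, and every hedged position satisfies $x_k+m_k\le V_{k-1}$.*

*Proof.* We start with the usual support reduction (Kamenica and Gentzkow, 2011). Take any allowed policy and fix all experiments except $F_i$. PM's payoff is $\int u\,dF_i$ for a bounded measurable function $u$. The point $(p_i,\int u\,dF_i)$ lies in the convex hull of $\{(q,u(q)):q\in\operatorname{supp}F_i\}$, so a finitely supported distribution attains it. Maximizing over distributions on that finite set with mean $p_i$ is a linear program with two equality constraints. It has a solution with at most two atoms. Shrinking supports preserves admissibility, so we may do this for each project in turn.

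If neither atom reaches the funding threshold, make the project silent. This leaves the payoff unchanged. It preserves admissibility because both atoms, and hence $p_i$, are at most $r$.

Otherwise the atoms are $\ell<p_i<x$. For fixed $x$, the payoff depends on $\ell$ only through $a=(p_i-\ell)/(x-\ell)$. It is affine in $a$, and $a$ is monotone in $\ell$. We may move $\ell$ freely in $[0,\min\{p_i,r\}]$, or in $[0,p_i]$ in the benchmark. One endpoint is weakly better, and there the project is plain, hedged or silent.

Ordering equal levels by increasing spillover now gives a feasible schedule whose $V_K$ is at least the original payoff. Conversely, the policy underlying any feasible schedule earns at least $V_K$, because ties favor PM. There are finitely many choices of types and positions. For each, $V_K$ is continuous on the compact set (3). Hence the maximum is attained.

Full transparency earns a positive payoff, so $K\ge1$. If a hedged position had $x_k+m_k>V_{k-1}$, making it plain would raise $a_k$ and hence $V_k$. In particular, position 1 is plain. Then $V_1=p_1+p_1m_1/x_1$ is strictly decreasing in $x_1$, and lowering $x_1$ to $t_1$ preserves (3). ∎

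**Lemma A.2.** *Some maximizing schedule has the following property. Every chain other than the lowest either contains a hedged project, lies at $1$, or lies at $t_\infty$. In the benchmark, every such chain lies at $1$.*

*Proof.* Fix the types and positions of a maximizing schedule. Among the maximizing vectors of levels, choose one with the largest value of $\sum_k1/x_k$. Suppose that a chain occupying positions $i,\dots,j$, with $i>1$, violates the claim.

By maximality of the chain, $x_i>\phi(x_{i-1})$, and $x_{j+1}>\phi(x_j)$ if $j<K$. Either all levels in the chain are equal and below $1$, with $\phi$ the identity near them, or they are all below $t_\infty$. In particular $x_j<1$. Let $\psi(y)=y$ in the first case, which includes the benchmark, and $\psi(y)=1/(1-ey)$ in the second. Near the reciprocals of the chain's levels we have
$$\psi(y)=1/\phi(1/y),\qquad\psi'>0,\qquad\psi''\ge0.$$

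For $s$ near $s^*=1/x_i$, put $y_i(s)=s$ and $y_k(s)=\psi(y_{k-1}(s))$ for $i<k\le j$. Then $y_k'>0$. With levels $1/y_k(s)$, equation (2) becomes
$$V_k=p_k+p_ky_km_k+(1-p_ky_k)V_{k-1}\qquad(i\le k\le j),$$
where $V_{i-1}$ is constant. We make three observations about derivatives at $s^*$.

1. Moving the whole chain in either direction preserves (3). Hence $V_j'=0$ and $V_j''\le0$.
2. Moving only positions $i,\dots,k$ preserves (3) for $s$ slightly above $s^*$, because it lowers $x_k$. Hence $V_k'\le0$ for $i\le k\le j$.
3. The function $V_i$ is affine in $s$. If $V_i'=0$, slightly lowering $x_i$ alone would preserve optimality and increase $\sum_k1/x_k$. Hence $V_i'<0$, and so $j>i$.

Differentiating the recursion gives
$$V_k'=p_ky_k'(m_k-V_{k-1})+(1-a_k)V_{k-1}',$$
$$V_k''=p_ky_k''(m_k-V_{k-1})-2p_ky_k'V_{k-1}'+(1-a_k)V_{k-1}''.$$
Put $h_k=y_k''/y_k'$ and $E_k=V_k''-h_kV_k'$. Then $E_i=0$. For $k>i$,
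$$h_k-h_{k-1}=y_{k-1}'\,\frac{\psi''(y_{k-1})}{\psi'(y_{k-1})}\ge0,$$
and
$$E_k=(1-a_k)E_{k-1}-\big[\,2p_ky_k'+(1-a_k)(h_k-h_{k-1})\,\big]V_{k-1}'.$$
The bracket is positive. Observation 3 gives $E_{i+1}>0$, and observation 2 then gives $E_j>0$ by induction. But $E_j=V_j''\le0$ by observation 1, a contradiction. ∎

**Proof of Proposition 1.** By Lemmas A.1 and A.2, some maximizing schedule has its lowest chain at $t$ and every other position at $1$. No project is silent: inserting it as a plain project at level $t$, below position 1, would replace $V_0=0$ by a positive number. ∎

**Proof of Corollary 1.** By Proposition 1, only three policies need to be compared. By (2), the gains from $(1,t)$ and $(t,1)$ over $(t,t)$ are $(p/t)g_A(p)$ and $(p/t)g_B(p)$ respectively, where
$$g_A(p)=(1-t)\big[p(1+m_B/t)-m_A\big],$$
$$g_B(p)=g_A(p)+(m_A-m_B)(1-t-p).$$
Both functions are affine and negative at $0$. The root of $g_A$ is $\tilde p$, and $g_B>g_A$ exactly when $p<1-t$.

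If $\tilde p\ge1-t$, then $g_B\le0$ on $[0,1-t]$, so $(t,1)$ is never needed. If $\tilde p<1-t$, then $g_B(\tilde p)>0$, so $g_B$ crosses zero below $\tilde p$. Solving $g_B=0$ gives $\underline p$. ∎

**Proof of Proposition 2.** (i) The benchmark with $t=c$ is a relaxation of PM's problem. The solution in Proposition 1 has posteriors in $\{0,c,1\}$. It is admissible by Lemma 1, since $G(c,c)=c(1-c)\le e$.

(ii) This follows from Lemmas A.1 and A.2. The lowest chain starts at $t_1$ and so has levels $t_1,\dots,t_k$.

(iii) We show that no optimal schedule has a hedged project. Then (4) follows from (ii).

If $p_i\le r$ for all $i$, hedging is impossible by definition. If spillovers are equal, $V_{k-1}$ is an average of numbers at most $x_k+m_k$, with positive weight on zero. Thus $V_{k-1}<x_k+m_k$, and Lemma A.1 excludes hedging.

Now let all priors equal $p\ge\bar r$. Since $\bar r=r+(1-r)e/c>e/c=1-t_1$, we have
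$$\frac{p-r}{1-r}\ge1-t_1\qquad\text{and}\qquad p>1-t_1.\tag{6}$$
Suppose that $k\ge2$ is the lowest hedged position. Put $\alpha=(p-r)/(x_k-r)$, and $b_j=p/x_j$ for $j\le k$. Then $\alpha<b_k$, and $1-\alpha\le t_1$ by (6). We can write $V_k=\sum_{j\le k}v_j(x_j+m_j)$, where
$$v_k=\alpha,\qquad v_j=(1-\alpha)\,b_j\prod_{j<l<k}(1-b_l)\quad(j<k).$$
Making position $k$ plain replaces these weights by $u_j=b_j\prod_{j<l\le k}(1-b_l)$.

We claim that, for every $s\le k$, the sum of the $s$ largest $v_j$ is at most $u_k+\dots+u_{k-s+1}$. Consecutive levels differ by at most $1-t_1<p$, so the ratio in (5) gives $v_1\le\dots\le v_{k-1}$. The sum therefore takes one of two forms.

The first is
$$v_k+\dots+v_{k-s+1}=1-(1-\alpha)\prod_{l=k-s+1}^{k-1}(1-b_l).$$
Replacing $\alpha$ by $b_k$ increases this to $u_k+\dots+u_{k-s+1}$.

The second, possible when $s<k$, is $v_{k-1}+\dots+v_{k-s}$. Here it suffices to show that $v_j\le u_{j+1}$. We have $b_{j+1}\ge t_1b_j\ge(1-\alpha)b_j$ and $b_{l+1}\le b_l$. Hence
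$$u_{j+1}=b_{j+1}\prod_{j<l<k}(1-b_{l+1})\ge v_j,$$
which proves the claim.

Make position $k$ plain, and rearrange the projects in positions $1,\dots,k$ so that spillovers increase with position. The levels are unchanged, so the schedule is admissible. By the rearrangement inequality, the claim, and summation by parts with $m_j>0$, the spillover part of $V_k$ does not fall.

The return part rises from $\alpha x_k+(1-\alpha)R$ to $b_kx_k+(1-b_k)R$, where $R<x_k$ is the expected return from the lower positions alone. Thus $V_k$ strictly increases, contradicting optimality. ∎

**Proof of Proposition 3.** By Proposition 2, some optimal schedule has no hedged project and uses one of the stated lists. Silence is admissible exactly when $p\le r$, and every stated list is admissible under every assignment. For a fixed list, $V_K=\sum_kw_kx_k+\sum_kw_km_k$. Give silent projects weight zero and apply the rearrangement inequality.

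A list (4) is determined by the sizes of its three groups. The first lies in $\{1,\dots,n\}$ and the others in $\{0,\dots,n-1\}$. ∎

**Proof of Corollary 2.** In an optimal schedule, position 1 is plain at $t_1$. If the other project is plain, $V_2$ is affine in $1/x_2$, so one of the endpoints $x_2=t_2$ and $x_2=1$ is optimal.

If it is hedged, Lemma A.1 gives $x_2+m_2\le V_1$. Since $a_2$ decreases in $x_2$, the derivative of $V_2=V_1+a_2(x_2+m_2-V_1)$ in $x_2$ is then positive. Hence $x_2=1$ and $1+m_2\le V_1$. If it is silent, the same inequality holds, since otherwise making it transparent would be profitable. As $V_1<1+m_1$, the hedged or silent project must be $B$. ∎

**Proof of Proposition 4.** (i) Take $c=0.5$, $e=0.09$, $p=0.41$, and net spillovers $m_i$ equal to $0.18$, $0.18$ and $1$. Then
$$\bar r=0.3276,\quad t_1=0.82,\quad t_2=73/82,\quad t_3=65.62/73,\quad t_\infty=0.9.$$
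No project can be silent, and the proof of Proposition 2(iii) shows that no optimal schedule hedges. By (5), the project with $m_i=1$ belongs in position 3. Equation (2) gives $V_1=0.5$, $V_2=0.91-0.32a_2$ and $V_3=0.41+a_3+(1-a_3)V_2$. To four decimals:

| Levels | $V_3$ |
|---|---|
| $(t_1,t_2,t_3)$ | 1.2809 |
| $(t_1,t_2,1)$ | 1.2699 |
| $(t_1,1,1)$ | 1.2795 |
| $(t_1,t_\infty,t_\infty)$ | 1.2816 |

The first three rows are all the lists (4) of length three that avoid $t_\infty$.

(ii) Take $c=0.25$ and $e=0.09$. Then
$$r=0.12,\quad t_1=16/25,\quad t_2=55/64,\quad t_3>0.895,\quad t_\infty=0.9.$$
Project $J$ has prior $r+\delta$, with $\delta=4/75$, and $m_J=1$. Projects $A$ and $B$ have prior $\eta<r$ and $m_A=m_B=\eta^{-2}$. Project $J$ cannot be silent, and at level $x$ it is recommended with probability $a_J\ge\delta/(x-r)$.

As $\eta\to0$, the quantity $\eta V_K$ converges uniformly over schedules to a limit $\Lambda$. Each non-silent $i\in\{A,B\}$ contributes $1/x_i$ to $\Lambda$ if it is above $J$, and $(1-a_J)/x_i$ if it is below. There are four cases.

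- If $A$ or $B$ is silent, $\Lambda\le1/t_1<2$.
- If $J$ is lowest, $\Lambda\le2/t_2<2.33$.
- If $J$ is highest, $\Lambda\le\frac{31}{33}\big(\frac1{t_1}+\frac1{t_2}\big)<2.561$.
- If $J$ is in the middle, at level $x\in[t_2,1]$, then
$$\Lambda\le f(x):=\frac{25}{16}-\frac1{12(x-r)}+\frac1{\phi(x)}.$$
Equality holds at levels $(t_1,x,\phi(x))$ with $J$ hedged.

Below $t_\infty$ we have $f'(x)=\frac1{12(x-r)^2}-\frac e{(x-e)^2}$. This is positive exactly when the increasing ratio $(x-r)/(x-e)$ is below $\sqrt{25/27}$. Above $t_\infty$ we have $f'(x)=\frac1{12(x-r)^2}-\frac1{x^2}<0$. Thus $f$ has the unique maximizer
$$x^*=0.09+\frac{0.03}{1-\sqrt{25/27}}\in(0.884,\,0.885)\subset(t_2,t_3),$$
and $f(x^*)>2.566$. For small $\eta$, every optimal schedule therefore places $J$ in the middle, at a level close to $x^*$. ∎

**Proof of Proposition 5.** (i) We reduce from Subset Sum, which is NP-complete (Karp, 1972). Given positive integers $z_1,\dots,z_n\le Z$, it asks whether some set $T$ has $z(T):=\sum_{i\in T}z_i=Z$. Put
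$$L=Z+\sum_iz_i,\qquad\eta=\frac1{30L^3},\qquad p_i=\eta z_i,\qquad m_i=\eta\Big(Z-\frac{z_i}2\Big).$$
By Proposition 2(i), PM need only choose the set $T$ of projects at level $1/2$. Then $a_i=2p_i$ on $T$ and $a_i=p_i$ elsewhere. Write $j\succ i$ when $j$ has the higher position. The payoff is
$$\sum_i(p_i+a_im_i)\prod_{j\succ i}(1-a_j)=\sum_ip_i+\sum_ia_im_i-\sum_{j\succ i}p_ia_j+\xi,$$
where $\xi$ collects the higher-order terms. With $S=\sum_ia_i\le2\eta L$, the Bonferroni inequalities give
$$|\xi|\le\frac{S^2}2\sum_ip_i+S^2\max_im_i\le6\eta^3L^3=\frac{\eta^2}5.$$

The higher member of a pair belongs to $T$ exactly when both members do. Apart from $\xi$ and terms independent of $T$, the payoff is therefore
$$\sum_{i\in T}p_im_i-\sum_{\{i,j\}\subseteq T}p_ip_j=\frac{\eta^2}2\big[Z^2-(z(T)-Z)^2\big].$$
So the payoff equals $C-\frac{\eta^2}2(z(T)-Z)^2+\xi$, for a constant $C$ computable in polynomial time. Its maximum exceeds $C-\eta^2/4$ if and only if some $T$ has $z(T)=Z$.

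(ii) We first restrict the levels to a finite set $\Gamma$. If $e\ge c(1-c)$, take $\Gamma=\{c,1\}$ and use only plain projects.

Otherwise, take a finite rational subset of $[t_1,1]$ that contains both endpoints and has gaps at most $\varepsilon(t_1-r)/2$. Close it under the map $g\mapsto g^-:=e/(1-g)$, applied to points of $[t_2,t_\infty)$. This map inverts $\phi$ and sends $[t_{k+1},t_{k+2})$ to $[t_k,t_{k+1})$. The resulting set $\Gamma$ is thus finite and depends only on $c$, $e$ and $\varepsilon$.

Round each level $x_k$ of an optimal schedule up to the nearest $\hat x_k\in\Gamma$. To check (3), let $g=\hat x_{k+1}$. If $g\ge t_\infty$, then $\phi(\hat x_k)\le\phi(g)=g$. Otherwise $g^-\in\Gamma$ and $g^-\ge x_k$, so $\phi(\hat x_k)\le\phi(g^-)=g$. In
$$V_K=\sum_ka_k(x_k+m_k)\prod_{j>k}(1-a_j),$$
rounding multiplies each $a_k$ by a number in $[1-\varepsilon/2,\,1]$ and weakly increases the other factors. It therefore loses at most a fraction $\varepsilon/2$ of the payoff.

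We optimize over $\Gamma$ by dynamic programming with rounded states, in the manner of Ibarra and Kim (1975). For each $g\in\Gamma$, a state records three things:

- the payoff $W_g$ from the projects at level $g$ considered alone;
- the probability $Q_g$ that none of them is recommended;
- whether there are zero, one, or at least two of them.

Start from $W_g=0$ and $Q_g=1$, and process the projects in increasing order of spillover. Each is left silent, if that is allowed, or is given an allowed type and a level $g$. If its recommendation probability is $a$, the update is
$$(W_g,Q_g)\mapsto\big(a(g+m_i)+(1-a)W_g,\ (1-a)Q_g\big).$$
The counts determine whether the final policy is admissible. Its payoff is $\sum_gW_g\prod_{g'>g}Q_{g'}$.

Let $d=|\Gamma|$ and $\gamma=\varepsilon/(2nd)$. Divide each numerical coordinate into geometric cells of ratio $1+\gamma$, with a separate cell for zero. After each step, retain one state for each combination of cells and counts. The logarithm of every nonzero coordinate is polynomially bounded in the input length. For fixed $d$, the number of retained states is thus polynomial in that length and $1/\gamma$.

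The updates are affine with nonnegative coefficients. By induction, some final state has the counts of the rounded optimum and every coordinate at least $(1+\gamma)^{-n}$ times as large. The payoff has degree at most $d$ and nonnegative coefficients. This state therefore retains a fraction at least $(1+\gamma)^{-nd}\ge1-\varepsilon/2$ of the rounded optimum. Return the best admissible final state. ∎

**Proof of Proposition 6.** (i) Raising all spillovers by $\Delta>0$ increases the payoff of a two-level policy with $k$ transparent projects by
$$\Delta\big[1-(1-p)^k(1-p/c)^{n-k}\big].$$
This is strictly decreasing in $k$. A policy with more transparent projects than an old optimum is thus strictly worse than that optimum after the change.

(ii) Let $c=1/2$ and $e=1/4$. Choose $p\in(0,1/2)$, then $n>H$, then $m>0$, such that
$$2(1-2p)^{H-1}>1,\qquad(1-p)^{-(n-H)}>2,\qquad(1+2m)(1-2p)^{H-1/2}=1.$$
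If every $m_i$ equals $m$, the payoff with $h$ projects at level $1/2$ is
$$U(h)=(1+m)\big[1-(1-p)^{n-h}\big]+\big(\tfrac12+m\big)(1-p)^{n-h}\big[1-(1-2p)^h\big].$$
Hence
$$U(h+1)-U(h)=\tfrac p2(1-p)^{n-h-1}\big[(1+2m)(1-2p)^h-1\big].$$
The unique optimum is $h=H$. This remains so after a small perturbation that makes the spillovers distinct.

Divide the weights (5) by $p(1-p)^{n-H}$. The transparent positions then have weights $(1-p)^{-j}$ for $1\le j\le n-H$, the largest of which exceeds $2$. The others have weights $2(1-2p)^j\in(1,2]$ for $0\le j<H$. Since $1/(1-2p)>1/(1-p)$, a weight of the first kind lies strictly between any two consecutive weights of the second kind. Optimality requires spillovers to be ordered like the weights, which proves the claim. ∎

**Proof of Proposition 7.** (i) Take $p$ so small that
$$p\le r,\qquad p<\min_{k<n}(t_{k+1}-t_k),\qquad np\big(1+\max_im_i/c\big)<\min_im_i.$$
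No project is hedged, and every $V_k$ is below $\min_im_i$. A silent project could profitably be added at the top as a transparent one, so $K=n$.

Since $m_k>V_{k-1}$, lowering $x_k$ strictly raises $V_k$. Every lower bound in (3) therefore binds, and $x_k=t_k$. By (5), $w_k$ is strictly decreasing in $k$, so the $k$-th largest spillover occupies position $k$.

(ii) No project is silent or hedged. By (6), consecutive levels differ by less than $p$. By (5), $w_k$ is strictly increasing in $k$, and the claim follows from the rearrangement inequality.

(iii) Let $c=0.9$ and $e=0.09$, with net spillovers $1.03$, $\eta$ and $\eta$. Write $a=p/c$. For $p>0.1$ the weights (5) increase strictly with position, so the preferred project is on top. In the limit $\eta=0$, the payoffs with zero, one and two transparent projects are
$$U_0=p\big[1+(1-a)+(1-a)^2\big]+1.03\,a,$$
$$U_1=p\big[1+(1-p)+(1-p)(1-a)\big]+1.03\,p,$$
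$$U_2=p\big[1+(1-p)+(1-p)^2\big]+1.03\,p.$$
Thus $U_2>U_1$, and
$$U_2-U_0=(a-p)\big[p(3-p-a)-1.03\big].$$
The bracket is negative at $p=0.45$, positive at $p=0.72$, and negative at $p=0.88$. These strict inequalities persist for small $\eta>0$, and Proposition 3 completes the proof. ∎
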